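\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title{A finite sample valid and minimax rate optimal test for similarity of dose response in multi-regional clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the dose response curves of $m$ out of $k$ subgroups stay within a given margin of the population curve. The constrained bootstrap test for this problem is known to be valid asymptotically, for fixed $k$, at regular parameters and under a sign condition on an unknown quantile. We construct a test that keeps its level in finite samples, for nonlinear models with unknown variances, without any of these conditions. It is asymptotically exact wherever the bootstrap test is known to be so, and it has optimal local power there. For the E-max models we determine, up to constants, the smallest distance from the margin at which similarity can be established, as an explicit function of the subgroup sizes, variances and proportions. The new test attains this distance. With many subgroups it can be of larger order than in a linear model.
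\end{abstract}

\section{Introduction}

A dose finding trial that runs in several regions yields one curve for the full population and one for each region. Before the overall result is used in a region, one would like evidence that the regional curve is close to the overall one. This is an equivalence problem: the null hypothesis states that the maximal deviation is at least a margin $\Delta$, and a type I error is a false claim of similarity.

\medskip

For two independent groups, \cite{liu2009} give equivalence tests with finite sample level in linear models, and \cite{gsteiger2011} treat nonlinear models by the delta method. \cite{dette2018} introduce a constrained parametric bootstrap. \cite{dkb2024} extend it to the comparison of subgroups with the full population. Their Theorems 6.1 and 6.2 state that this test has asymptotic level $\alpha$, is asymptotically exact if the maximal deviation is attained at one point, and is consistent. Related work covers functional data \citep{dettekokot}, model averaging \citep{hagemann}, the Cox model \citep{koletzko2026} and conditional treatment effects \citep{qing2026}.

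The guarantees for nonlinear dose response models that we know of are limits at a fixed parameter with a fixed number of groups. Those of \cite{dkb2024} also require the $\alpha$-quantile of an unknown limit distribution to be negative, and the information matrices to be invertible. The first condition cannot be dropped for their test (Remark \ref{rem:boot}). The second excludes an E-max model in which the drug has no effect in some region, because $ED_{50}$ is then not identified. For small regions with a modest effect, identification is weak in the sense of \cite{andrews2012}.

\medskip

In this paper we construct a single test for which all three conclusions hold in a stronger form. First, it has level $\alpha$ as soon as there are four patients per region and dose. No identifiability or quantile condition is needed, and each regional model may be a union of candidate models. Second, at regular parameters with one extremal point it is asymptotically exact and locally most powerful. This remains true in the presence of a growing number of further regions of small weight whose parameters need not be identified. Third, consistency is replaced by a power bound that is uniform over all curves. The required distance from the margin is a constant times
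\begin{equation}\label{rate}
\rho=\max_{1\le i\le m}s_{(i)}\sqrt{\log(1+i)}\;+\;\sum_{j=1}^{k-m}\frac{a_{(j)}}{\sqrt{\log(1+j)}} .
\end{equation}
Here $s_{(1)}\ge s_{(2)}\ge\dots$ are the standard errors $\sigma_\ell/\sqrt{n_\ell}$ of the $m$ tested regions, and $a_{(1)}\ge a_{(2)}\ge\dots$ are those of the other regions multiplied by their population proportions. Fourth, in the E-max models no level $\alpha$ test improves on \eqref{rate} by more than a constant factor.

\medskip

Several of our tools are known. We use the intersection-union principle \citep{berger1982} and a preliminary confidence set, as in \cite{bergerboos} and, under weak identification, \cite{chaudhuri}. Critical values that include a bias bound appear in \cite{donoho}, and the splitting of Gaussian data by adding and subtracting noise is discussed by \cite{rasines}. Local optimality of equivalence tests is studied by \cite{romano}. The first term in \eqref{rate} is the classical order of a maximum of Gaussian variables; see \cite{chhor} for related heteroscedastic testing problems. The logarithm in the second term has the same origin as in the estimation of nonsmooth functionals \citep{lepski,cailow,collier}, and we take the method of moment matching from that literature. Our bias correction combines band-limited approximation, as in \cite{zhouli}, with the imaginary noise of \cite{stefanski}. What we add is the rate \eqref{rate} for unequal subgroups, the proof that nonlinear dose response models force it, and a test that attains it together with finite sample level and efficiency.

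\medskip

Section \ref{sec2} describes the test and Section \ref{sec3} its finite sample power. Section \ref{sec4} contains examples and Section \ref{sec5} a discussion. Formal statements and proofs are collected in the Appendix in Section \ref{app}.

\section{Assessing similarity of subgroups with the full population}\label{sec2}

Let $0=d_1<\dots<d_r$ be the dose levels, $r\ge2$, and let $\mathcal D=[0,d_r]$. We observe independent responses
\[
Y_{\ell ij}\sim\mathcal N\big(\mu_\ell(d_j),\sigma_\ell^2\big),\qquad i=1,\dots,n_{\ell,j},\quad j=1,\dots,r,\quad \ell=1,\dots,k,
\]
with $k\ge2$, $n_{\ell,j}\ge4$ and unknown $\sigma_\ell>0$. Put $n_\ell=\sum_jn_{\ell,j}$, $N=\min_\ell n_\ell$ and $s_\ell=\sigma_\ell/\sqrt{n_\ell}$. The population curve is $\bar\mu=\sum_\ell p_\ell\mu_\ell$, where the proportions $p_\ell>0$ are known and sum to one. For $1\le m\le k$ define
\[
g_i=\mu_i-\bar\mu=\sum_{\ell=1}^kc_{i\ell}\mu_\ell,\qquad c_{i\ell}=1\{i=\ell\}-p_\ell,\qquad d_\infty=\max_{i\le m}\max_{d\in\mathcal D}|g_i(d)| .
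\]
For $\Delta>0$ and $\alpha\in(0,1/2)$ we test
\begin{equation}\label{hyp}
H_0:d_\infty\ge\Delta\qquad\text{versus}\qquad H_1:d_\infty<\Delta .
\end{equation}
This covers both problems of \cite{dkb2024}, that of one subgroup and that of several.

The curves belong to a separable Hilbert space $\mathbb H$ of continuous functions on $\mathcal D$ whose norm satisfies $\|f\|_\infty\le\|f\|$. For the usual models one can take
\begin{equation}\label{norm}
\|f\|^2=2f(0)^2+2\int_0^1\Big(\frac{\partial}{\partial u}f(d_ru^{a})\Big)^2du
\end{equation}
with a fixed $a\ge1$. The model $\M_\ell\subset\mathbb H$ for $\mu_\ell$ is a finite union of \emph{candidates} $\{\mu(\cdot,\beta):\beta\in\mathcal B\}$. For each candidate, $\mathcal B$ is a closed subset of a Euclidean space, and $\beta\mapsto\mu(\cdot,\beta)\in\mathbb H$ is continuous, with a continuous derivative $\dot\mu_\beta$ in the interior of $\mathcal B$. The smooth models of \cite{dkb2024} are of this form with $a=1$. We write $|\cdot|$ for the Euclidean norm and
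\[
\theta_\ell f=\big(\sqrt{n_{\ell,j}/n_\ell}\,f(d_j)\big)_{j=1}^r\in\R^r .
\]

\subsection{A limitation of the constrained bootstrap}

The bootstrap test rejects if the plug-in estimate $\hat d_\infty$ is below the $\alpha$-quantile of its bootstrap copy $\hat d_\infty^*$. When $\hat d_\infty\ge\Delta$, the bootstrap data are drawn from the unconstrained fit. The next remark explains why we need a different test.

\begin{rem}\label{rem:boot}
Let $m=k$ be even, $p_\ell=1/k$, $n_\ell=N$ and $\sigma_\ell=1$. Take the constant model $\mu(d,\beta)=\beta\in[-3\Delta,3\Delta]$ with true values $\beta_\ell=2\Delta(-1)^\ell$, so that $d_\infty=2\Delta$. As $N\to\infty$, the pair $\sqrt N(\hat d_\infty-d_\infty,\hat d^*_\infty-d_\infty)$ converges in distribution to $(T(Z),T(Z+Z^*))$. Here $T(z)=\max_\ell(-1)^\ell(z_\ell-\bar z)$, and $Z,Z^*$ are independent standard normal vectors in $\R^k$. If the test does not reject, the conditional probability of $\hat d^*_\infty\le\hat d_\infty$ is at least $\alpha$. Markov's inequality gives
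\[
\limsup_{N\to\infty}\PP(\text{no rejection})\le\alpha^{-1}\,\PP\big(T(Z+Z^*)\le T(Z)\big).
\]
As $k\to\infty$, we have $T(Z)/\sqrt{2\log k}\to1$ and $T(Z+Z^*)/\sqrt{2\log k}\to\sqrt2$ in probability. So without the quantile condition the limiting type I error can be arbitrarily close to one, even in the interior of $H_0$.
\end{rem}

\subsection{A test with finite sample level}

The idea is to use a small part of the information to localize each curve and to measure how far the model is from linear there. The rest is used for estimation, and the critical value is enlarged according to the measured nonlinearity.

Let $\bar Y_{\ell j}$ be the cell means. Define $\bar X_\ell,U_\ell,U'_\ell\in\R^r$ by
\[
\bar X_{\ell j}=\sqrt{\frac{n_{\ell,j}}{n_\ell}}\,\bar Y_{\ell j},\qquad U_{\ell j}=\frac{Y_{\ell1j}-Y_{\ell2j}}{\sqrt2},\qquad U'_{\ell j}=\frac{Y_{\ell1j}+Y_{\ell2j}-2Y_{\ell3j}}{\sqrt6},
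\]
and let $Q_\ell=\sum_{i,j}(Y_{\ell ij}-\bar Y_{\ell j})^2-|U_\ell|^2-|U'_\ell|^2$. With $\varepsilon_\ell=\min\{1,(\log(kN)/n_\ell)^{1/6}\}$ put
\[
X^0_\ell=\bar X_\ell-\frac{U_\ell}{\varepsilon_\ell\sqrt{n_\ell}},\qquad X_\ell=\bar X_\ell+\frac{\varepsilon_\ell U_\ell}{\sqrt{n_\ell}},\qquad X'_\ell=\sqrt{\frac{1+\varepsilon_\ell^2}{n_\ell}}\,U'_\ell .
\]
By orthogonality, $X^0_\ell,X_\ell,X'_\ell$ and $Q_\ell$ are independent. Writing $t_\ell^2=(1+\varepsilon_\ell^2)s_\ell^2$ and $\nu_\ell=n_\ell-3r\ge n_\ell/4$, we have $Q_\ell\sim\sigma_\ell^2\chi^2_{\nu_\ell}$ and
\begin{equation}\label{split}
X^0_\ell\sim\mathcal N(\theta_\ell\mu_\ell,\varepsilon_\ell^{-2}t_\ell^2I_r),\qquad X_\ell\sim\mathcal N(\theta_\ell\mu_\ell,t_\ell^2I_r),\qquad X'_\ell\sim\mathcal N(0,t_\ell^2I_r).
\end{equation}
Let $z_u$ and $\chi^2_{\nu,u}$ denote the $u$-quantiles of the standard normal and $\chi^2_\nu$ distributions. Fix an integer $J\ge0$ and set
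\[
\zeta=\frac{\alpha}{2kN},\qquad\alpha'=\alpha-\frac\alpha N,\qquad K(z)=\prod_{j=1}^r\frac{3}{2\pi}\Big(\frac{\sin z_j}{z_j}\Big)^4\quad(z\in\mathbb C^r).
\]
All selections in the following algorithm are made by fixed measurable rules.

\begin{Alg}[Test for the hypotheses \eqref{hyp}]\label{alg}~
\begin{itemize}
\item[(1)] For each $\ell$ calculate $\bar t_\ell^{\,2}=(1+\varepsilon_\ell^2)Q_\ell/(n_\ell\chi^2_{\nu_\ell,\zeta})$ and
\[
\mathcal C_\ell=\big\{f\in\M_\ell:|X^0_\ell-\theta_\ell f|^2\le\varepsilon_\ell^{-2}\,\bar t_\ell^{\,2}\,\chi^2_{r,1-\zeta}\big\}.
\]
\item[(2)] Using only $X_\ell^0$ and $Q_\ell$, select a candidate and a parameter $\beta$ with $\mu(\cdot,\beta)\in\mathcal C_\ell$. Define $W_\ell:\R^r\to\mathbb H$ by $W_\ell=\dot\mu_\beta(\theta_\ell\dot\mu_\beta)^+$ if $\beta$ is interior and by $W_\ell=0$ otherwise, where $+$ denotes the Moore--Penrose inverse. Write $(W_\ell x)(d)=w_\ell(d)^\top x$. Let $\lambda_\ell\ge0$ be the smallest constant with
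\[
\|f-f'-W_\ell\theta_\ell(f-f')\|\le\lambda_\ell|\theta_\ell(f-f')|\qquad\text{for all }f,f'\in\mathcal C_\ell .
\]
If for some $\ell$ the set $\mathcal C_\ell$ is empty or no such constant exists, put $\hat\Delta=\infty$ and retain $H_0$.
\item[(3)] The map $\theta_\ell f\mapsto f-W_\ell\theta_\ell f$ is $\lambda_\ell$-Lipschitz on $\theta_\ell\mathcal C_\ell$ and extends to the closure of this set. For $x\in\R^r$ let $\Psi_\ell(x)$ be its value at a point of the closure nearest to $x$.
\item[(4)] Rank the subgroups $\ell>m$ by decreasing values of $p_\ell\lambda_\ell\bar t_\ell$, and let $j_\ell\in\{1,\dots,k-m\}$ be the rank. If $\ell\le m$ or $j_\ell\le J$, put
\[
\hat\mu_\ell=W_\ell X_\ell+\Psi_\ell(X_\ell),\qquad b_\ell=v_\ell=2\sqrt r\,\lambda_\ell\bar t_\ell .
\]
Otherwise put $h_\ell=8\bar t_\ell\sqrt{r/\log(1+j_\ell)}$, $A=2^{r+1}\sqrt r$ and
\begin{gather}
\hat\mu_\ell=W_\ell X_\ell+\int_{\R^r}\operatorname{Re}K(u+\ii X'_\ell/h_\ell)\,\Psi_\ell(X_\ell-h_\ell u)\,du,\label{corr}\\
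b_\ell=A\lambda_\ell h_\ell,\qquad v_\ell=A\lambda_\ell(\bar t_\ell+h_\ell)(1+j_\ell)^{1/4}.\notag
\end{gather}
\item[(5)] For $i\le m$ calculate $\hat g_i=\sum_\ell c_{i\ell}\hat\mu_\ell$ and
\begin{gather*}
\hat\tau_i^2(d)=\sum_\ell c_{i\ell}^2\bar t_\ell^{\,2}|w_\ell(d)|^2,\qquad B_i=\sum_\ell|c_{i\ell}|b_\ell,\qquad V_i^2=\sum_\ell c_{i\ell}^2v_\ell^2,\\
q_i(d)=\inf_{0<u<\alpha'}\big\{z_{1-\alpha'+u}\,\hat\tau_i(d)+B_i+V_i/\sqrt u\big\}.
\end{gather*}
\item[(6)] Reject $H_0$ if
\begin{equation}\label{test}
\hat\Delta:=\max_{i\le m}\max_{d\in\mathcal D}\big\{|\hat g_i(d)|+q_i(d)\big\}<\Delta .
\end{equation}
\end{itemize}
\end{Alg}

\begin{rem}~
\begin{itemize}
\item[(a)] Theorem \ref{thm:level} shows that $\hat\Delta$ is an upper $(1-\alpha)$ confidence bound for $d_\infty$ in finite samples. So the test has level $\alpha$, and its decisions are monotone in $\Delta$.
\item[(b)] At regular parameters $\lambda_\ell$ tends to zero, and $q_i(d)$ reduces to the delta method critical value. By Theorem \ref{thm:asy}, the rejection probability then tends to $0$ if $d_\infty>\Delta$ and to $1$ if $d_\infty<\Delta$, for every extremal set. It tends to $\alpha$ if $d_\infty=\Delta$ is attained at a single point with positive asymptotic variance.
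\item[(c)] The correction \eqref{corr} lowers the bias at the cost of a larger variance. This pays off in a sum over many subgroups, where biases add up and random errors average out. The correction is not used if $k\le m+J$.
\end{itemize}
\end{rem}

\section{Finite sample properties}\label{sec3}

For a finite sequence $x$ let $|x|_{(1)}\ge|x|_{(2)}\ge\dots$ be its ordered absolute values, and put
\[
\Lambda(x)=\sum_j\frac{|x|_{(j)}}{\sqrt{\log(1+j)}} .
\]
The decreasing order maximizes this sum over all permutations, so $\Lambda$ is a norm and is monotone in each $|x_j|$. Let $s_{(1)}\ge\dots\ge s_{(m)}$ be the ordered values of $s_1,\dots,s_m$, let $a_\ell=p_\ell s_\ell$, and define
\[
\rho_0=\Big(\sum_{\ell>m}a_\ell^2\Big)^{1/2},\qquad\rho_1=\max_{i\le m}s_{(i)}\sqrt{\log(1+i)},\qquad\rho_2=\Lambda\big((a_\ell)_{\ell>m}\big).
\]
Then $\rho=\rho_1+\rho_2$ is the quantity in \eqref{rate}.

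Suppose that each curve depends in a Lipschitz way on its values at the dose levels and that $\log k\le N$. The parameters need not be identified. Theorem \ref{thm:power} shows that the test \eqref{test} has power at least $1-\eta-\alpha/N$ whenever $d_\infty\le\Delta-C\rho$, where $C$ depends on $\eta$ but not on $k$, $m$, the subgroup sizes, the variances or the proportions.

Together with the lower bounds in Theorem \ref{thm:lower}, this gives a dichotomy. Let all subgroups share a model of the form $\{E_0+E_1f:E_0,E_1\in\R,\ f\in\mathcal F\}$, as in \cite{bretz2005}, and assume also that no tested subgroup exceeds half of the population.
\begin{itemize}
\item If every function in the linear span of the model is determined by its values at the dose levels, the optimal distance from the margin has the order $\rho_1+\rho_0$. It is attained by applying Algorithm \ref{alg} to the span.
\item In every other case the optimal distance has the order $\rho_1+\rho_2$.
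\end{itemize}
In both cases the order is truncated at $\Delta$, since no alternative is farther from the margin. The loss in the second case is caused by nearly flat regional curves. These can be mixed so that the distribution of the data hardly changes, while their average moves between the dose levels.

\section{Examples}\label{sec4}

Consider the sigmoid E-max curves
\begin{equation}\label{emax}
E_0+E_{\max}\frac{d^\gamma}{d^\gamma+ED_{50}^\gamma},
\end{equation}
where $E_0,E_{\max}\in\R$, while $ED_{50}$ and $\gamma$ range over nondegenerate compact subintervals of $(0,\infty)$. Fixing $\gamma=1$ gives the E-max model. Proposition \ref{prop:emax} verifies the Lipschitz condition for both models and for their union with the linear and quadratic models. The six dose levels in the simulations of \cite{dkb2024} suffice in all three cases. For fixed $\gamma$, the shapes $d^\gamma/(d^\gamma+ED_{50}^\gamma)$ with distinct values of $ED_{50}$ are linearly independent. Hence any $r+1$ of them have a nonzero linear combination that vanishes at all dose levels, and the optimal order is $\rho$. We evaluate it for two designs with $\sigma_\ell=1$.

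\medskip

\emph{Equal regions.} Let $p_\ell=1/k$ and $n_\ell=N$. Then $\rho\asymp\sqrt{\log(1+m)/N}$. If $m$ is fixed, $k\to\infty$ and $\log k=o(N)$, then $\rho_2\asymp(N\log k)^{-1/2}=o(N^{-1/2})$. Theorem \ref{thm:asy} therefore needs regularity only in the $m$ tested regions. At a unique extremal point, the test is asymptotically exact and as powerful as if $\bar\mu$ were known, even if all other curves are flat or nearly flat. The logarithmic gain from \eqref{corr} is essential for this argument, because the bias bound for the uncorrected fits is of order $N^{-1/2}$.

\medskip

\emph{One large region and many small ones.} Let $m=1$, and let the first region contain half of the population and half of the $n$ patients. Divide the rest equally among the other regions. Then
\[
\rho\asymp\sqrt{\frac{k}{n\log k}},\qquad\text{whereas}\qquad\rho_1+\rho_0\asymp\frac1{\sqrt n}.
\]
So for $k\to\infty$ no level $\alpha$ test in the E-max model has uniform power at the distance $n^{-1/2}$ that suffices in a linear or quadratic model.

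\section{Conclusions and future research}\label{sec5}

Finite sample control of the type I error, asymptotic efficiency and a minimax optimal rate can be achieved by one test for the hypotheses \eqref{hyp}. The results are theoretical. The constants in Algorithm \ref{alg} are crude, so that \eqref{corr} helps only for extremely large $k$. We have run no simulations and do not claim more power than the bootstrap in small trials. Computing $\lambda_\ell$ is a global optimization problem in each subgroup, although any upper bound computed from $X_\ell^0$ and $Q_\ell$ preserves the level. The test depends on the numbering of the patients within cells, which has to be fixed in advance.

We do not claim asymptotic exactness for several extremal points. Sharp constants in \eqref{rate}, non-normal errors and unknown proportions are also left open.

\section{Appendix}\label{app}

\subsection{Basic assumptions and main statements}

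The first result needs nothing beyond the setting of Section \ref{sec2}.

\begin{Thm}\label{thm:level}
For all $\mu_\ell\in\M_\ell$ and all $\sigma_\ell>0$ we have $\PP(\hat\Delta<d_\infty)\le\alpha$. In particular, the test \eqref{test} rejects with probability at most $\alpha$ at every point of $H_0$.
\end{Thm}

The statements on power use the following assumptions.

\medskip
\textbf{Assumption 1} (for subgroup $\ell$, with constant $L$)\textbf{:} For all $f,f'\in\M_\ell$ we have $\|f-f'\|\le L|\theta_\ell(f-f')|$.
\medskip

We call a parameter $\beta^0$ of a candidate \emph{regular} if it is interior, the matrix with rows $\nabla_\beta\mu(d_j,\beta^0)^\top$ has full column rank, and $\beta^0$ is identified. The last condition means the following. If the values at the dose levels of a sequence of candidates and parameters converge to those of $\mu(\cdot,\beta^0)$, then the candidate is eventually that of $\beta^0$ and the parameters converge to $\beta^0$. For one candidate with compact $\mathcal B$, this says that no other parameter gives the same values. These are the standard conditions for the asymptotic normality of the maximum likelihood estimator, on which the proofs of \cite{dkb2024} rest.

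\medskip
\textbf{Assumption 2:} We have a sequence of trials with fixed doses, $m$, $J$ and $k_0\ge m$, in which $k\ge k_0$, $N\to\infty$ and $\log k=o(N)$. With $n=n_1+\dots+n_{k_0}$, the following holds.
\begin{itemize}
\item[(a)] For $\ell\le k_0$, the model $\M_\ell$ and $\sigma_\ell$ are fixed, $p_\ell$ converges, $n_{\ell,j}/n\to\kappa_{\ell,j}>0$, and the true curve is $\mu_\ell(\cdot,\beta_{\ell,n})$, where $\beta_{\ell,n}$ converges to a regular parameter $\beta^0_\ell$.
\item[(b)] For $\ell>k_0$, Assumption 1 holds with a fixed $L$, and $\sqrt n\,\Lambda((a_\ell)_{\ell>k_0})\to0$.
\end{itemize}
The setting of \cite{dkb2024} is the case $k=k_0$ with fixed parameters, where (b) is void. Under Assumption 2 we write $\nabla_\ell(d)=\nabla_\beta\mu_\ell(d,\beta_\ell^0)$, $c^0_{i\ell}=\lim c_{i\ell}$ and
\[
\mathcal I_\ell=\sigma_\ell^{-2}\sum_{j=1}^r\kappa_{\ell,j}\nabla_\ell(d_j)\nabla_\ell(d_j)^\top,\qquad\tau_i^2(d)=\sum_{\ell\le k_0}(c^0_{i\ell})^2\,\nabla_\ell(d)^\top\mathcal I_\ell^{-1}\nabla_\ell(d).
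\]

\textbf{Assumption 3:} There is a family $\mathcal F\subset\mathbb H$ such that every $\M_\ell$ contains all curves $E_0+E_1f$ with $E_0,E_1\in\R$ and $f\in\mathcal F$. The linear span of $\mathcal F\cup\{1\}$ contains a nonzero function that vanishes at $d_1,\dots,d_r$.

\begin{Thm}\label{thm:asy}
Let Assumption 2 hold, and let $\sqrt n(\Delta-d_\infty)\to\delta\in[-\infty,\infty]$.
\begin{itemize}
\item[(1)] The probability $\PP(\hat\Delta<\Delta)$ tends to $0$ if $\delta=-\infty$ and to $1$ if $\delta=\infty$.
\item[(2)] Let $\delta$ be finite. Suppose that $g_i\to g_i^0$ uniformly for $i\le m$, that $|g_i^0(d)|$ has a unique maximizer $(i_0,d_0)$, and that $\tau=\tau_{i_0}(d_0)>0$. Then
\[
\PP(\hat\Delta<\Delta)\to\Phi(\delta/\tau-z_{1-\alpha}).
\]
In particular, the limit is $\alpha$ if $d_\infty=\Delta$.
\item[(3)] In the situation of (2) with $\delta>0$, the upper limit of the power of any sequence of level $\alpha$ tests is at most $\Phi(\delta/\tau-z_{1-\alpha})$.
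\end{itemize}
\end{Thm}

\begin{Thm}\label{thm:power}
Let Assumption 1 hold for all subgroups, let $\log k\le N$ and let $\eta>0$. There is a constant $C$, depending only on $\alpha,\eta,r,L$ and $J$, such that for all curves and variances
\[
\PP\big(|\hat\Delta-d_\infty|<C\rho\big)\ge1-\eta-\alpha/N .
\]
In particular, the power of the test \eqref{test} is at least $1-\eta-\alpha/N$ whenever $d_\infty\le\Delta-C\rho$. If each $\M_\ell$ is a single linear model with unrestricted parameter, $\rho$ may be replaced by $\rho_1+\rho_0$.
\end{Thm}

\begin{Thm}\label{thm:lower}
Let Assumption 3 hold, let $p_i\le1/2$ for $i\le m$ and let $\eta>0$. There is a constant $c>0$, depending only on $\eta$, $\mathcal F\subset\mathbb H$ and the dose levels, with the following property. For all variances and every possibly randomized level $\alpha$ test, which may use these variances, there are curves with
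\[
d_\infty\le\Delta-c\min\{\rho,\Delta\}
\]
at which the power is at most $\alpha+\eta$. If the models are only assumed to contain the constants, the same holds with $\rho_1+\rho_0$ in place of $\rho$.
\end{Thm}

\begin{Prop}\label{prop:emax}
Let $n_{\ell,j}/n_\ell\ge\kappa>0$ for all $j$. Use the norm \eqref{norm} with $a\ge2$ so large that $a\gamma\ge2$ for all admissible $\gamma$ in \eqref{emax}. Then Assumption 1 holds for the E-max model if $r\ge3$, for the sigmoid E-max model if $r\ge4$, and for the union of these with the linear and quadratic models if $r\ge6$. The constant $L$ depends only on $\kappa$, $a$, the dose levels and the ranges of $ED_{50}$ and $\gamma$.
\end{Prop}

\subsection{Proof of Theorem \ref{thm:level}}

\subsubsection{A preliminary result}

Let $\mathcal G$ be the $\sigma$-field generated by all $X_\ell^0$ and $Q_\ell$. The quantities $W_\ell,\lambda_\ell,\Psi_\ell,j_\ell,h_\ell$ and $q_i$ are $\mathcal G$-measurable, and the vectors $X_\ell,X_\ell'$ are independent of $\mathcal G$. Let $\Omega\in\mathcal G$ be the event that, for all $\ell$,
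\[
\bar t_\ell\ge t_\ell\qquad\text{and}\qquad|X_\ell^0-\theta_\ell\mu_\ell|^2\le\varepsilon_\ell^{-2}t_\ell^2\chi^2_{r,1-\zeta}.
\]
Each of these $2k$ inequalities fails with probability $\zeta$, so $\PP(\Omega^c)\le\alpha/N$. On $\Omega$ we have $\mu_\ell\in\mathcal C_\ell$ for all $\ell$. Let $\Omega'$ be the part of $\Omega$ on which the algorithm does not stop in step (2).

\begin{Lem}\label{lem:est}
On $\Omega'$ write $\hat\mu_\ell-\mu_\ell=W_\ell(X_\ell-\theta_\ell\mu_\ell)+\xi_\ell$. Given $\mathcal G$, the $\xi_\ell$ are independent and satisfy
\[
\|\E(\xi_\ell\mid\mathcal G)\|\le b_\ell,\qquad\E(\|\xi_\ell\|^2\mid\mathcal G)\le v_\ell^2 .
\]
\end{Lem}

\begin{proof}
We condition on $\mathcal G$. Then $\xi_\ell$ is a function of $(X_\ell,X_\ell')$, which gives independence. Drop the index $\ell$, and put $\vartheta=\theta\mu$ and $R=\mu-W\vartheta$. Since $\vartheta\in\theta\mathcal C$, the nearest point in step (3) is within $2|x-\vartheta|$ of $\vartheta$. Hence
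\begin{equation}\label{calm}
\|\Psi(x)-R\|\le2\lambda|x-\vartheta|\qquad(x\in\R^r).
\end{equation}
For the uncorrected estimator we have $\xi=\Psi(X)-R$, so $\E\|\xi\|^2\le4r\lambda^2t^2$. This implies both bounds.

Now consider \eqref{corr}. For $z=x+\ii y\in\mathbb C$, the relations $|\sin z|\le e^{|y|}$ and $\sin z/z=\int_0^1\cos(zu)\,du$ give $|\sin z/z|\le e^{|y|}\min\{1,|x|^{-1}\}$. Therefore
\begin{equation}\label{kernel}
|K(u+\ii y)|\le(4/\pi)^re^{4\sum_j|y_j|}\,\psi(u),\qquad\psi(u)=\prod_{j=1}^r\tfrac38\min\{1,u_j^{-4}\}.
\end{equation}
Here $\psi$ is a probability density with $\int|u|^2\psi(u)\,du=r$. As $\int_\R(\sin x/x)^4dx=2\pi/3$, Cauchy's theorem gives $\int K(u+\ii y)\,du=1$ for all $y\in\R^r$. It follows that
\[
\xi=\int\operatorname{Re}K(u+\ii X'/h)\,\{\Psi(X-hu)-R\}\,du .
\]
By \eqref{calm} and \eqref{kernel},
\[
\|\xi\|\le2\lambda(4/\pi)^re^{4\sum_j|X_j'|/h}\big(|X-\vartheta|+h\sqrt r\big).
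\]
We have $\E e^{8|X_j'|/h}\le2e^{32t^2/h^2}$, and $X'$ is independent of $X$. Thus
\[
(\E\|\xi\|^2)^{1/2}\le2\sqrt r\,(4\sqrt2/\pi)^r\lambda(t+h)\,e^{16rt^2/h^2}\le v,
\]
because $4\sqrt2/\pi<2$, $t\le\bar t$ and $16r\bar t^{\,2}/h^2=\frac14\log(1+j_\ell)$.

For the mean, substitute $x=X-hu$ to obtain
\[
\xi=h^{-r}\int\operatorname{Re}K\Big(\frac{X+\ii X'-x}{h}\Big)\{\Psi(x)-R\}\,dx .
\]
By \eqref{split}, the coordinates of $X-\vartheta+\ii X'$ are independent and have rotation invariant distributions in $\mathbb C$. Since $K$ is entire, the mean value property yields $\E K((X+\ii X'-x)/h)=K((\vartheta-x)/h)$. The bounds above justify Fubini's theorem, so
\[
\|\E\xi\|=\Big\|\int K(u)\{\Psi(\vartheta-hu)-R\}\,du\Big\|\le2\sqrt r\,(4/\pi)^r\lambda h\le b .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:level}}

Choose nonrandom $i\le m$, $d\in\mathcal D$ and $e\in\{-1,1\}$ with $eg_i(d)=d_\infty$. On $\Omega'$, the inequality $\hat\Delta<d_\infty$ implies $G+\Xi<-q_i(d)$, where
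\[
G=e\sum_\ell c_{i\ell}\,w_\ell(d)^\top(X_\ell-\theta_\ell\mu_\ell),\qquad\Xi=e\sum_\ell c_{i\ell}\,\xi_\ell(d).
\]
Given $\mathcal G$, the variable $G$ is centered normal with variance at most $\hat\tau_i^2(d)$. By Lemma \ref{lem:est}, $\Xi$ has mean at least $-B_i$ and variance at most $V_i^2$. For $0<u<\alpha'$ we have $z_{1-\alpha'+u}>0$. With Chebyshev's inequality this gives
\[
\PP\big(G<-z_{1-\alpha'+u}\hat\tau_i(d)\mid\mathcal G\big)\le\alpha'-u,\qquad\PP\big(\Xi<-B_i-V_i/\sqrt u\mid\mathcal G\big)\le u .
\]
Add these bounds and let $u$ run through a sequence along which the expression defining $q_i(d)$ decreases to its infimum. We obtain $\PP(G+\Xi<-q_i(d)\mid\mathcal G)\le\alpha'$ on $\Omega'$. On $\Omega\setminus\Omega'$ we have $\hat\Delta=\infty$. Hence $\PP(\hat\Delta<d_\infty)\le\alpha'+\alpha/N=\alpha$. \qed

\subsection{Proofs of Theorems \ref{thm:asy} and \ref{thm:power}}

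\subsubsection{A preliminary result}

The first $j$ terms of $\Lambda(x)$ are each at least as large as the $j$th. Therefore
\begin{equation}\label{lorentz}
|x|_{(j)}\le\Lambda(x)\frac{\sqrt{\log(1+j)}}{j},\qquad\text{and hence}\qquad\sum_j|x|_{(j)}^2\sqrt{1+j}\le C\Lambda(x)^2
\end{equation}
with an absolute constant $C$. In particular $\rho_0\le C\rho_2$.

\begin{Lem}\label{lem:sum}
Let $\hat\Lambda=\Lambda((p_\ell\lambda_\ell\bar t_\ell)_{\ell>m})$. On $\Omega'$ we have, with $C=C(r,J)$,
\[
\E\Big(\Big\|\sum_{\ell>m}p_\ell\xi_\ell\Big\|^2\,\Big|\,\mathcal G\Big)\le C\hat\Lambda^2,\qquad\max_{i\le m}(B_i+V_i)\le C\Big(\max_{\ell\le m}\lambda_\ell\bar t_\ell+\hat\Lambda\Big).
\]
\end{Lem}

\begin{proof}
For $\ell>m$, both cases of step (4) give $b_\ell\le C\lambda_\ell\bar t_\ell/\sqrt{\log(1+j_\ell)}$ and $v_\ell\le C\lambda_\ell\bar t_\ell(1+j_\ell)^{1/4}$. By the definition of the ranks and \eqref{lorentz},
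\[
\sum_{\ell>m}p_\ell b_\ell\le C\hat\Lambda,\qquad\sum_{\ell>m}p_\ell^2v_\ell^2\le C\hat\Lambda^2 .
\]
The first claim follows from Lemma \ref{lem:est}, since variances of independent elements of a Hilbert space add up. The second follows from $\sum_{\ell\le m}|c_{i\ell}|\le2$ and $|c_{i\ell}|=p_\ell$ for $\ell>m$.
\end{proof}

If Assumption 1 holds for subgroup $\ell$, differentiation gives $\|\dot\mu_\beta y\|\le L|\theta_\ell\dot\mu_\beta y|$ for all interior $\beta$ and all $y$. The matrix $\theta_\ell\dot\mu_\beta(\theta_\ell\dot\mu_\beta)^+$ is an orthogonal projection. Consequently
\begin{equation}\label{WL}
\sup_{d}|w_\ell(d)|\le\|W_\ell\|_{\rm op}\le L,\qquad\lambda_\ell\le2L .
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:asy}}

We have $\PP(\Omega)\to1$, $\max_\ell\varepsilon_\ell\to0$ and $\log(1/\zeta)=o(N)$. The standard bound $\PP(|\chi^2_\nu/\nu-1|>x)\le2e^{-\nu x^2/8}$ for $0<x<1$, with $\nu_\ell\ge N/4$, shows that $\chi^2_{\nu_\ell,\zeta}/\nu_\ell\to1$ uniformly in $\ell$. With a union bound it also shows that $\max_\ell|\bar t_\ell/s_\ell-1|\to0$ in probability.

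Let $\ell\le k_0$. Since $\chi^2_{r,1-\zeta}=O(\log(kN))$, the diameter of $\theta_\ell\mathcal C_\ell$ is $O_\PP((\log(kN)/n_\ell)^{1/3})=o_\PP(1)$. On $\Omega$ this set contains $\theta_\ell\mu_\ell$. By identifiability, with probability tending to one all representations of curves in $\mathcal C_\ell$ use the candidate of $\beta^0_\ell$, and their parameters lie in a ball around $\beta^0_\ell$ of radius $o_\PP(1)$. By the rank condition, $W_\ell$ converges in probability to $W_\ell^0=\lim\dot\mu_{\beta_\ell^0}(\theta_\ell\dot\mu_{\beta_\ell^0})^+$, and $W_\ell\theta_\ell\dot\mu_{\beta_\ell^0}\to\dot\mu_{\beta_\ell^0}$. Uniformly over $\beta,\beta'$ in the ball, the corresponding curves satisfy
\[
f-f'=\dot\mu_{\beta_\ell^0}(\beta-\beta')+o_\PP(1)|\beta-\beta'|\quad\text{in }\mathbb H,
\]
and hence $|\theta_\ell(f-f')|\ge c|\beta-\beta'|$ for some $c>0$. It follows that $\lambda_\ell=o_\PP(1)$.

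For $\ell>k_0$ we have \eqref{WL}. Thus $\PP(\Omega')\to1$, and the triangle inequality for $\Lambda$ and Assumption 2(b) give $\hat\Lambda=o_\PP(n^{-1/2})$. By Lemmas \ref{lem:est} and \ref{lem:sum}, the quantities $B_i$, $V_i$ and $\|\sum_\ell c_{i\ell}\xi_\ell\|$ are $o_\PP(n^{-1/2})$. Moreover, $\sum_{\ell>k_0}a_\ell^2=o(1/n)$ by \eqref{lorentz}. So the subgroups $\ell>k_0$ contribute $o_\PP(n^{-1/2})$ both to $\hat\tau_i$ and to the linear part of $\hat g_i-g_i$. We conclude that, uniformly in $d$,
\begin{align}
\sqrt n(\hat g_i-g_i)&=\sum_{\ell\le k_0}c^0_{i\ell}\,W_\ell^0\sqrt n(X_\ell-\theta_\ell\mu_\ell)+o_\PP(1),\label{lin}\\
\sqrt n\,q_i&=z_{1-\alpha}\tau_i+o_\PP(1).\label{crit}
\end{align}
Indeed, $ns_\ell^2|w_\ell(d)|^2\to\nabla_\ell(d)^\top\mathcal I_\ell^{-1}\nabla_\ell(d)$ for $\ell\le k_0$, so $\sqrt n\hat\tau_i\to\tau_i$. Then \eqref{crit} follows from $q_i\ge z_{1-\alpha}\hat\tau_i$ and from inserting an arbitrarily small fixed $u$ in step (5). The sum in \eqref{lin} converges in distribution in $C(\mathcal D)$ to a centered Gaussian process with variance $\tau_i^2(d)$. In particular $\hat\Delta-d_\infty=O_\PP(n^{-1/2})$, which proves (1).

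For (2), regard $g$, $\hat g$ and $q$ as functions of $x=(i,d)$. Let $x_n$ maximize $|g|$, and let $\hat x_n$ maximize the upper semicontinuous function $|\hat g|+q$. Both functions converge uniformly to $|g^0|$, so $x_n$ and $\hat x_n$ converge to $(i_0,d_0)$, the latter in probability. Uniqueness of the maximizer implies $g^0_{i_0}(d_0)\ne0$; let $e$ be its sign. With probability tending to one,
\[
e(\hat g-g)(x_n)+q(x_n)\le\hat\Delta-d_\infty\le e(\hat g-g)(\hat x_n)+q(\hat x_n).
\]
By \eqref{lin} and \eqref{crit}, $\sqrt n(\hat\Delta-d_\infty)$ converges in distribution to $\mathcal N(z_{1-\alpha}\tau,\tau^2)$. This proves (2).

For (3), fix $\delta'>\delta$ and replace $\beta_{\ell,n}$, $\ell\le k_0$, by
\[
\beta_{\ell,n}+\frac{e\,\delta'c^0_{i_0\ell}}{\tau^2\sqrt n}\,\mathcal I_\ell^{-1}\nabla_\ell(d_0).
\]
This increases $eg(x_n)=d_\infty$ by $(\delta'+o(1))/\sqrt n$, so the new curves satisfy $H_0$ for large $n$. The two normal distributions of the data have the same covariance, and their Mahalanobis distance tends to $\delta'/\tau$. By the Neyman--Pearson lemma, the power of a level $\alpha$ test is at most $\Phi(\delta'/\tau-z_{1-\alpha})+o(1)$. Let $\delta'\downarrow\delta$. \qed

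\subsubsection{Proof of Theorem \ref{thm:power}}

Constants depend only on $\alpha,\eta,r,L$ and $J$. We use the Chernoff bounds
\begin{equation}\label{chern}
\PP(\chi^2_\nu\le x\nu)\le(\mathrm ex)^{\nu/2},\qquad\PP(\chi^2_\nu\ge x)\le2^{\nu/2}\exp(-x/4).
\end{equation}
Since $\nu_\ell\ge N/4$ and $\log k\le N$, the first gives $\chi^2_{\nu_\ell,\zeta}\ge\nu_\ell\zeta^{8/N}/\mathrm e\ge c\nu_\ell$. The second and a union bound over the $k\le\exp(N)$ subgroups give $\max_\ell Q_\ell/(\sigma_\ell^2\nu_\ell)\le C$ with probability at least $1-\eta/3$. By \eqref{WL} we have $\Omega'=\Omega$. So there is an event in $\mathcal G$, contained in $\Omega'$ and of probability at least $1-\eta/3-\alpha/N$, on which $\bar t_\ell\le Cs_\ell$ for all $\ell$. We work on this event and condition on $\mathcal G$.

By \eqref{WL}, $\hat\Lambda\le C\rho_2$ and $\hat\tau_i(d)\le C(s_{(1)}+\rho_0)$. Lemma \ref{lem:sum} and the choice $u=\alpha/4$ show that $0\le q_i(d)\le C\rho$ for all $i$ and $d$. It remains to bound
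\[
\max_{i\le m}\|\hat g_i-g_i\|\le2\max_{\ell\le m}\|\hat\mu_\ell-\mu_\ell\|+\Big\|\sum_{\ell>m}p_\ell(\hat\mu_\ell-\mu_\ell)\Big\| .
\]
By Lemma \ref{lem:sum} and \eqref{WL}, the last term has second moment at most $C(\rho_0^2+\hat\Lambda^2)$. Hence it is at most $C\rho$ with probability at least $1-\eta/3$. For $\ell\le m$, \eqref{calm} and \eqref{WL} give $\|\hat\mu_\ell-\mu_\ell\|\le5L|X_\ell-\theta_\ell\mu_\ell|$. Since $t_\ell^2\le2s_\ell^2$ and $s_{(i)}^2\le\rho_1^2/\log(1+i)$, the second bound in \eqref{chern} yields
\[
\PP\Big(\max_{\ell\le m}|X_\ell-\theta_\ell\mu_\ell|>x\rho_1\Big)\le2^{r/2}\sum_{i\ge1}(1+i)^{-x^2/8}\le\eta/3
\]
for a large constant $x$. This proves the first statement.

In a linear model, $W_\ell\theta_\ell f$ belongs to $\M_\ell$ and agrees with $f\in\M_\ell$ at the dose levels, so it equals $f$. Then $\lambda_\ell=0$ and $\hat\Lambda=0$, and the bounds above involve only $\rho_1+\rho_0$. \qed

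\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{A preliminary result}

\begin{Lem}\label{lem:prior}
Under Assumption 3 there are $d_*\in\mathcal D$, $c_0\in(0,1/4]$ and $C_0<\infty$, depending only on $\mathcal F\subset\mathbb H$ and the dose levels, with the following property. For each $\ell$ and each integer $M\ge1$ there are distributions $\pi_0,\pi_1$ of a random curve $f$, concentrated on multiples of elements of $\mathcal F\cup\{1\}$, such that
\begin{itemize}
\item[(i)] $\|f\|\le C_0s_\ell\sqrt M$ under both distributions;
\item[(ii)] $\E_{\pi_0}f=0$ and $\E_{\pi_1}f(d_*)=-c_0s_\ell/\sqrt M$;
\item[(iii)] for any constant $E_0$, the two mixture distributions of the data of subgroup $\ell$ with $\mu_\ell=E_0+f$ have total variation distance at most $2^{-M}$.
\end{itemize}
\end{Lem}

\begin{proof}
After rescaling and changing signs, Assumption 3 provides multiples $f_1,\dots,f_q$ of elements of $\mathcal F\cup\{1\}$ with $\|f_\nu\|_\infty=1$, and probabilities $y_1,\dots,y_q$, such that $F=\sum_\nu y_\nu f_\nu$ vanishes at all dose levels and $F(d_*)<0$ for some $d_*$.

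Bernstein's inequality states that $|P'(0)|\le M\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $M$. By the Hahn--Banach and Riesz theorems there is a signed measure $\omega$ on $[-1,1]$ with $|\omega|([-1,1])\le1$ and
\begin{equation}\label{mom}
\int P\,d\omega=P'(0)/M\qquad\text{whenever }\deg P\le M .
\end{equation}
The odd part of $\omega$ has the same properties, so we take $\omega$ odd. Let $\omega_0$ be $|\omega|$ plus the mass at zero that makes it a probability measure. Then $\omega_0$ is symmetric, and $\omega_1=\omega_0+\omega$ is also a probability measure. For $\iota=0,1$ let $\pi_\iota$ be the law of
\[
f=\tfrac14s_\ell\sqrt M\,b\,f_\nu,
\]
where $b\sim\omega_\iota$ and $\nu\sim(y_1,\dots,y_q)$ are independent. Then (i) holds with $C_0=\max_\nu\|f_\nu\|/4$, and (ii) holds with $c_0=|F(d_*)|/4$.

For (iii), let $Z=(\bar X_\ell-\theta_\ell E_0)/s_\ell$, which is standard normal under the constant curve $E_0$. The likelihood ratio of $E_0+f$ with respect to $E_0$ is
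\[
\exp\big(b\,x_\nu^\top Z-b^2|x_\nu|^2/2\big)=\sum_{j\ge0}\frac{b^j|x_\nu|^j}{j!}\,\mathrm{He}_j\Big(\frac{x_\nu^\top Z}{|x_\nu|}\Big),\qquad x_\nu=\tfrac14\sqrt M\,\theta_\ell f_\nu .
\]
Here $\mathrm{He}_j$ is the $j$th Hermite polynomial, whose second moment under the standard normal law is $j!$, and the terms with $j\ge1$ are zero if $x_\nu=0$. The difference of the two mixture densities is obtained by integrating with respect to $\omega(db)$ and averaging over $\nu$. By \eqref{mom}, the terms with $j=0$ and $2\le j\le M$ vanish. The term with $j=1$ vanishes because $\sum_\nu y_\nu x_\nu$ is a multiple of $\theta_\ell F=0$. Since $|x_\nu|\le\sqrt M/4$ and $j!\ge(j/\mathrm e)^j$, the remainder has $L^1$ norm at most
\[
\sum_{j>M}\frac{(\sqrt M/4)^j}{\sqrt{j!}}\le\sum_{j>M}\Big(\frac{\sqrt{\mathrm e}}4\Big)^j\le2^{-M}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

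We may assume $\rho\le\Delta$. Otherwise multiply all $\sigma_\ell$ by $\Delta/\rho$. Adding independent normal noise to the data turns the given test into a test for these smaller variances with the same power function.

For a nonempty set $I\subset\{1,\dots,m\}$ with $p_I=\sum_{i\in I}p_i\le1/2$ and for $x\ge0$, let $\mu^{I,x}$ be the configuration of constant curves equal to $x$ for $\ell\in I$ and to $-xp_I/(1-p_I)$ for $\ell\notin I$. It has $\bar\mu=0$ and $d_\infty=x$. If the data distribution at an alternative is within total variation distance $\eta$ of a mixture of null distributions, the power there is at most $\alpha+\eta$. We prove the assertion separately for $\rho_1$, $\rho_0$ and $\rho_2$, which suffices for both statements of the theorem. Only the last step uses Assumption 3, and the last two steps are void if $m=k$.

\medskip
\emph{Step 1: the term $\rho_1$.} Let $\rho_1=s_{(j)}\sqrt{\log(1+j)}$. Among the $j$ tested subgroups with the largest $s_i$, let $I$ consist of the $\max\{1,\lfloor j/2\rfloor\}$ with the smallest proportions. Then $p_I\le1/2$ and $|I|\ge j/3$. Put $\delta=c\rho_1$ with $c\le1/2$ and take the alternative $\mu^{I,\Delta-\delta}$. Adding $2\delta$ to one curve $\mu_i$, $i\in I$, raises $g_i$ by $2\delta(1-p_i)\ge\delta$ and gives a point of $H_0$. The $\chi^2$-divergence of the uniform mixture of these points from the alternative is
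\[
\frac1{|I|^2}\sum_{i\in I}\big(\exp(4\delta^2/s_i^2)-1\big)\le\frac{(1+j)^{4c^2}-1}{|I|}\le12c^2 .
\]
So the total variation distance is at most $\sqrt3c$, which is at most $\eta$ for small $c$.

\medskip
\emph{Step 2: the term $\rho_0$.} Put $\delta=c\rho_0$, which is at most $\Delta$ for small $c$, and take the alternative $\mu^{\{1\},\Delta-\delta}$. Subtracting $\delta p_\ell s_\ell^2/\rho_0^2$ from $\mu_\ell$ for all $\ell>m$ raises $g_1$ by $\delta$ and gives a point of $H_0$. The Mahalanobis distance of the two data distributions is $\delta/\rho_0=c$, and it bounds their total variation distance.

\medskip
\emph{Step 3: the term $\rho_2$.} Order the subgroups $\ell>m$ so that $a_{(1)}\ge a_{(2)}\ge\dots$, and let $J_0$ be an integer to be chosen. If the first $J_0$ terms of $\rho_2$ sum to at least $\rho_2/2$, then $\rho_0\ge a_{(1)}\ge\rho_2/(3J_0)$ and Step 2 applies. So assume that the terms with $j>J_0$ sum to at least $\rho_2/2$.

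Put $\delta=c_0\rho_2/(6\sqrt5)\le\Delta/2$ and start from $\mu^{\{1\},\Delta-2\delta}$. To the curve of the subgroup with rank $j>J_0$ add a random curve from Lemma \ref{lem:prior} with
\[
M_j=\lceil3\log(1+j)\rceil\le5\log(1+j),
\]
independently for different $j$. Let $\Pi_0$ and $\Pi_1$ be the priors obtained by using $\pi_0$ and $\pi_1$, respectively, in all these subgroups. By (iii), the two mixtures of data distributions have total variation distance at most
\[
\sum_{j>J_0}2^{-M_j}\le\sum_{j>J_0}(1+j)^{-2}\le1/J_0 .
\]
The population curve $\bar\mu$ is now the weighted sum of the added curves, while the tested curves are unchanged. By (ii),
\[
\E_{\Pi_0}\bar\mu=0,\qquad\E_{\Pi_1}\bar\mu(d_*)=-c_0\sum_{j>J_0}\frac{a_{(j)}}{\sqrt{M_j}}\le-3\delta .
\]
By (i) and \eqref{lorentz}, under either prior
\[
\E\|\bar\mu-\E\bar\mu\|^2\le C_0^2\sum_{j>J_0}a_{(j)}^2M_j\le5C_0^2\rho_2^2\sum_{j>J_0}\frac{\log^2(1+j)}{j^2}.
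\]
Choose $J_0\ge4/\eta$, depending only on $\eta,c_0$ and $C_0$, so large that the event $\|\bar\mu-\E\bar\mu\|\le\delta$ has probability at least $1-\eta/4$ under both priors. On this event we have $d_\infty\le\Delta-\delta$ under $\Pi_0$, and $g_1(d_*)=\Delta-2\delta-\bar\mu(d_*)\ge\Delta$ under $\Pi_1$.

The average rejection probability is therefore at most $\alpha+\eta/4$ under $\Pi_1$, and at most $\alpha+\eta/2$ under $\Pi_0$. It follows that the infimum of the power over $\{d_\infty\le\Delta-\delta\}$ is at most $\alpha+3\eta/4$. \qed

\subsection{Proof of Proposition \ref{prop:emax}}

The difference of two curves has the form $P/Q$. Here $Q$ is a product of at most two factors $d^\gamma+ED_{50}^\gamma$, and $P$ is a linear combination of $1,d^{e_1},\dots,d^{e_q}$. For two E-max curves, or two polynomials, the exponents are $1,2$. For two sigmoid E-max curves they are $\gamma,\gamma',\gamma+\gamma'$. For a sigmoid E-max curve and a quadratic they are $1,2,\gamma,\gamma+1,\gamma+2$. In each case $q\le r-1$, and the exponents, which may coincide, lie in a compact interval $E\subset[2/a,\infty)$.

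Regard all functions as functions of $u\in[0,1]$ through $d=d_ru^a$. Then $e\mapsto d^e$ is an infinitely differentiable map from $E$ into $C^1[0,1]$. Its divided differences $\phi_\nu$ at the nodes $e_1,\dots,e_\nu$, $\nu=1,\dots,q$, therefore depend continuously on $(e_1,\dots,e_q)\in E^q$. They form a basis of the space spanned by the functions $d^e(\log d)^j$, where $e$ is a node and $j$ is smaller than its multiplicity. A nonzero element of this space vanishes at $0$. It is an exponential polynomial of order at most $q$ in $\log d$, so by Rolle's theorem it has at most $q-1$ positive zeros.

There are $r-1\ge q$ positive dose levels and $d_1=0$. Hence the restrictions of $1,\phi_1,\dots,\phi_q$ to the dose levels are linearly independent for every choice of nodes. Compactness of $E^q$ gives $\|P\|_{C^1}\le C\max_j|P(d_j)|$ with a uniform constant. Both $Q$ and $1/Q$ are uniformly bounded in $C^1[0,1]$. Consequently
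\[
\|P/Q\|\le C\max_j|(P/Q)(d_j)|\le C\kappa^{-1/2}|\theta_\ell(P/Q)| ,
\]
which is Assumption 1. \qed

\end{document}
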